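\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\CTL}{\mathcal{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EP}{\mathfrak{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{An Elementary Proof of the Dynamic Homotopy Theorem for Systems with Bracket-Generating Control Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a smooth affine control system with drift on a connected manifold, whose control vector fields alone are bracket generating.  Let the final time be free, and give the $L^{1}$ topology to any class of admissible controls that includes the piecewise constant ones and is closed under concatenation and truncation.  Dominy and Rabitz proved that the controls steering one given state to another then form a space homotopy equivalent to the loop space of the manifold.  We give a short proof that writes down a homotopy inverse of the trajectory map, together with both homotopies.  Nearby states are joined using a first-order expansion of conjugated flows, and a single recursion chains the resulting controls along an arbitrary path.  The Baker--Campbell--Hausdorff formula and the theory of fibrations are not used.  That the endpoint map is a Hurewicz fibration comes out as a corollary.
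\end{abstract}

\maketitle

\section{Introduction}
An objective in quantum control usually depends on the control only through the final state.  Its level sets in control space are therefore preimages under the endpoint map, and the first thing to understand is the set of controls that reach a single target.  Dominy and Rabitz \cite[Thm.~1]{Dominy2012} showed that this set has the homotopy type of the loop space of the state manifold.  Their theorem holds for affine systems on any connected manifold, provided that the control fields are bracket generating without the help of the drift.  The controls have free final time and unrestricted amplitude, and carry the $L^{1}$ topology.  Here we give a simpler proof of this theorem in its full generality.

The subject goes back to Smale's study of regular curves \cite{Smale1958}.  Systems without drift were treated by Sarychev \cite{Sarychev1991} and, up to weak equivalence, by Ge \cite{Ge1993}.  The proof in \cite{Dominy2012} extends Sarychev's and has three stages.  First, a local cross-section of the endpoint map is built from nested commutators of flows.  These are expanded by the Baker--Campbell--Hausdorff (BCH) formula and are shown to remain $C^{1}$ after a reparametrization by fractional powers.  Second, the Hurewicz uniformization theorem \cite{Hurewicz1955} shows that the endpoint map is a fibration.  Third, this fibration is compared with the path fibration, using the contractibility of both total spaces and Dold's theorem on fiber homotopy equivalences \cite{Dold1963}.  Later work on $W^{1,p}$ topologies \cite{Boarotto2015}, free loops \cite{Lerario2015}, and differential inclusions \cite{Caponio2024} also rests on a BCH cross-section and on the uniformization theorem.

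The present proof replaces all three stages.  For the cross-section, a bracket is approximated by a \emph{linear combination} of pulled-back control fields.  The flows of these fields are run for times so short that they simply add, so no higher-order term of a product of flows has to be identified.  To pass from local to global, the local cross-sections take turns advancing along a given path until its end is reached.  This needs neither a partition of unity nor a cover of the path space, and it assigns a control continuously to every path.  Finally, two formulas show that this assignment is a homotopy inverse of the trajectory map, for all targets at once.  The tools are Taylor's formula and the implicit function theorem, together with routine continuity properties of controls and trajectories.

Several of the underlying ideas are borrowed.  The statement of Lemma \ref{lem:section} is that of \cite[Lemma~1]{Dominy2012}, and the suppression of the drift by short, strong pulses is classical \cite{Jurdjevic1997} and is used there as well.  Pulling control fields back by flows is the method of Sussmann's orbit theorem \cite{Sussmann1973}, and an auxiliary small parameter is used to obtain smooth families of flows in the proof of the Chow--Rashevskii theorem in \cite{Giannotti2024}.  Following a path one chart at a time is the idea behind the covering homotopy theorems \cite{Hurewicz1955,Dold1963}.  Our two homotopies are modeled on the usual comparison of a fibration with its mapping path space \cite[Prop.~4.65]{Hatcher2002}.  No result from these sources is assumed.

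Section \ref{sec:homotopy} gives the precise hypotheses, the theorem, and its proof.  Section \ref{sec:sets} deduces the fibration property and the homotopy type of more general preimages, and Section \ref{sec:conclusions} concludes.  The continuity properties are checked in Appendix \ref{app:continuity}.

\section{Dynamic Homotopy}
\label{sec:homotopy}
Let $\M$ be a connected, second countable, smooth manifold of dimension $n$, and let $f_{0},\dots,f_{m}$ be smooth vector fields on it.  We study the system
\begin{equation}
\frac{\rmd z}{\rmd t} = f_{0}(z) + \sum_{i=1}^{m}\CTL_{i}(t)f_{i}(z)
\label{eqn:system}
\end{equation}
under the assumption that $f_{1},\dots,f_{m}$ are \emph{bracket generating}: together with their iterated Lie brackets, they span every tangent space.

A \emph{control} is a tuple $C=(T,\CTL_{1},\dots,\CTL_{m})$, where $T\geq 0$ and the functions $\CTL_{i}\in L^{1}[0,\infty)$ vanish after time $T$.  The distance between two controls is
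\begin{equation}
d(C,C') = |T-T'| + \sum_{i=1}^{m}\|\CTL_{i}-\CTL_{i}'\|_{L^{1}}.
\end{equation}
The concatenation $C\star C'$ runs $C$ and then $C'$.  Its neutral element is the control with $T=0$, written $0$.  For $s\in[0,1]$, let $C_{s}$ be the truncation of $C$ to $[0,sT]$.  As in \cite{Dominy2012}, the control space $\K$ may be any set of controls such that
\begin{itemize}
\item $\K$ includes all piecewise constant controls;
\item $\K$ is closed under concatenation and truncation;
\item each $C\in\K$ is admissible, meaning that \eqref{eqn:system} has a unique solution on $[0,T]$ from every initial point.
\end{itemize}
The fields are also taken to be complete in \cite{Dominy2012}, but this will not be needed.

Write $P\M$ for the space of all continuous paths $[0,1]\to\M$ with the compact-open topology, $P_{x}\M$ for the subspace of paths starting at $x$, and $P_{x,y}\M$ for those that also end at $y$.  The loop space is $\Omega\M=P_{x,x}\M$.  If $z$ solves \eqref{eqn:system} with control $C$ and $z(0)=x$, the \emph{endpoint map} $\EP_{x}:\K\to\M$ and the \emph{trajectory map} $\tau:\K\to P_{x}\M$ are given by
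\begin{equation}
\EP_{x}(C) = z(T),\qquad\qquad \tau(C)(t) = z(tT).
\end{equation}
We say that $C$ \emph{steers} $x$ to $\EP_{x}(C)$.  Concatenation, truncation $(C,s)\mapsto C_{s}$, and $\tau$ are continuous (Appendix \ref{app:continuity}).

\begin{theorem}[Dominy and Rabitz]
\label{thm:main}
Under the assumptions above, for all $x,y\in\M$ the trajectory map restricts to a homotopy equivalence $\EP_{x}^{-1}(y)\to P_{x,y}\M$.  Consequently $\EP_{x}^{-1}(y)$ is homotopy equivalent to $\Omega\M$.
\end{theorem}

We first steer continuously between nearby points, and then between the two ends of a path.  The second construction will be the homotopy inverse of $\tau$.

\subsection{Steering Between Nearby Points}
Let $e^{tX}$ denote the local flow of a vector field $X$.  Recall that the pullback $\phi^{*}X$ of $X$ by a diffeomorphism $\phi$ has flow $\phi^{-1}\circ e^{tX}\circ\phi$, and that $[f,X]$ is the derivative of $(e^{sf})^{*}X$ at $s=0$.

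\begin{lemma}[The Cross-Section]
\label{lem:section}
Every $p\in\M$ has an open neighborhood $\W$ with a continuous map $\sigma:\overline{\W}\times\overline{\W}\to\K$ such that $\sigma(x,y)$ steers $x$ to $y$ and $\sigma(x,x)=0$.
\end{lemma}

\begin{proof}
Work in coordinates around $p$.  The symbol $O(s^{k})$ will stand for $s^{k}$ times a smooth function of $(s,v,x)$ near $(0,0,p)\in\R\times\R^{n}\times\R^{n}$.

For $1\leq i\leq m$ put $A_{i}=(e^{sf_{i}})^{*}$.  By Taylor's formula, $(A_{i}-1)X = s[f_{i},X]+O(s^{2})$, even if $X$ itself depends smoothly on $s$.  Applying this $k\geq 0$ times gives
\begin{equation}
(A_{i_{1}}-1)\cdots(A_{i_{k}}-1)f_{j} = s^{k}\,[f_{i_{1}},[\dots,[f_{i_{k}},f_{j}]\dots]] + O(s^{k+1}).
\label{eqn:difference}
\end{equation}
By the Jacobi identity, brackets of this form span the Lie algebra generated by $f_{1},\dots,f_{m}$.  Choose $n$ of them, $Y_{1},\dots,Y_{n}$, that form a basis at $p$.  Let $k_{1},\dots,k_{n}$ be their values of $k$, and fix an integer $q>2\max_{l}k_{l}$.  Multiply the identity \eqref{eqn:difference} for $Y_{l}$ by $s^{q-k_{l}}v_{l}$, expand its left side, and sum over $l$.  The result has the form
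\begin{equation}
\sum_{\alpha=1}^{\nu}\theta_{\alpha}V_{\alpha} = s^{q}\sum_{l=1}^{n}v_{l}Y_{l} + O(s^{q+1}),
\qquad V_{\alpha}=\phi_{\alpha}^{*}f_{j_{\alpha}},
\label{eqn:linear}
\end{equation}
where each $\phi_{\alpha}$ is a composition, possibly empty, of maps $e^{sf_{i}}$, and each $\theta_{\alpha}$ is one of the monomials $\pm s^{q-k_{l}}v_{l}$.

Now compose the flows of the $V_{\alpha}$.  Taylor's formula in $\theta_{1},\dots,\theta_{\nu}$, regarded for the moment as independent variables, reads
\begin{equation}
e^{\theta_{\nu}V_{\nu}}\circ\cdots\circ e^{\theta_{1}V_{1}}(x)
= x + \sum_{\alpha}\theta_{\alpha}V_{\alpha}(x) + \sum_{\alpha,\beta}\theta_{\alpha}\theta_{\beta}R_{\alpha\beta}(\theta,s,x)
\label{eqn:flows}
\end{equation}
with smooth $R_{\alpha\beta}$.  For our monomials the last sum is $O(s^{q+1})$, because $q-k_{l}>q/2$.

Since $e^{\theta_{\alpha}V_{\alpha}}=\phi_{\alpha}^{-1}\circ e^{\theta_{\alpha}f_{j_{\alpha}}}\circ\phi_{\alpha}$, the left side of \eqref{eqn:flows} is a fixed finite string of maps $e^{af_{i}}$, with $i\geq 1$ and $a\in\{\pm s,\theta_{1},\dots,\theta_{\nu}\}$.  Replace each of these by $e^{\varepsilon f_{0}+af_{i}}$.  This changes the result by $\varepsilon$ times a smooth function.  Taking $\varepsilon=s^{q+1}$, we see from \eqref{eqn:linear} and \eqref{eqn:flows} that the new string sends $x$ to
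\begin{equation}
x+s^{q}\,\Psi(s,v,x),\qquad\text{where}\quad \Psi(s,v,x)=\sum_{l=1}^{n}v_{l}Y_{l}(x)+O(s).
\label{eqn:endpoint}
\end{equation}
For $s>0$, the map $e^{\varepsilon f_{0}+af_{i}}$ is the effect in \eqref{eqn:system} of the pulse that holds $\CTL_{i}=a/\varepsilon$ for time $\varepsilon$, the other components being zero.  Let $c(s,v)\in\K$ be the concatenation of these pulses, and put $c(0,v)=0$.  For $s\geq 0$, the control $c(s,v)$ steers $x$ to the point \eqref{eqn:endpoint}.  It is continuous in $(s,v)$, including at $s=0$, because each pulse lies at distance $\varepsilon+|a|\leq\mathrm{const}\cdot s$ from $0$.

The map $\Psi$ is smooth, $\Psi(0,0,p)=0$, and $\partial_{v}\Psi(0,0,p)$ is invertible.  By the implicit function theorem, the equation $\Psi(s,v,x)=w$ has a smooth solution $v=v(s,w,x)$ near $(0,0,p)$, with $v(0,0,p)=0$.  For $x$ and $y$ in a small closed ball $\overline{\W}$ around $p$, write
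\begin{equation}
y-x=s^{q}w,\qquad\qquad s=|w|=|y-x|^{1/(q+1)}.
\end{equation}
Then $s$ and $w$ are continuous in $(x,y)$ and vanish when $x=y$.  Hence $\sigma(x,y)=c\big(s,v(s,w,x)\big)$ has the required properties.
\end{proof}

\subsection{Steering Along a Path}

\begin{lemma}[The Steering Map]
\label{lem:steering}
There is a continuous map $\Lambda:P\M\to\K$ such that $\Lambda(\gamma)$ steers $\gamma(0)$ to $\gamma(1)$, and $\Lambda(\gamma)=0$ whenever $\gamma$ is constant.
\end{lemma}

\begin{proof}
Extend every path by $\gamma(t)=\gamma(1)$ for $t>1$.  Cover $\M$ by countably many sets $\W$ from Lemma \ref{lem:section}.  For each of them, extend $\sigma$ by $\sigma(x,x)=0$ to the union of $\overline{\W}\times\overline{\W}$ and the diagonal of $\M\times\M$.  Both sets are closed, so $\sigma$ remains continuous.  Choose a continuous $r:\M\to[0,1]$ that is positive exactly on $\W$, and define the step length
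\begin{equation}
\delta(\gamma,t) = \min_{0\leq h\leq 1}\big\{h + r(\gamma(t+h))\big\}\in[0,1].
\end{equation}
It is continuous in $(\gamma,t)$ and positive when $\gamma(t)\in\W$.  For $0\leq h<\delta$ we have $r(\gamma(t+h))>0$, so either $\delta=0$ or $\gamma([t,t+\delta])\subset\overline{\W}$.  In both cases $\sigma(\gamma(t),\gamma(t+\delta))$ is defined.

List the pairs $(\sigma,\delta)$ in a sequence $(\sigma_{j},\delta_{j})_{j\geq 1}$ in which each occurs infinitely often.  Set
\begin{subequations}
\begin{align}
t_{0}&=0,\qquad t_{j}=t_{j-1}+\delta_{j}(\gamma,t_{j-1}),\\
\Lambda(\gamma)&=\sigma_{1}\big(\gamma(t_{0}),\gamma(t_{1})\big)\star\sigma_{2}\big(\gamma(t_{1}),\gamma(t_{2})\big)\star\cdots.
\label{eqn:steering}
\end{align}
\end{subequations}
Each $t_{j}$, and hence each factor in \eqref{eqn:steering}, is a continuous function of $\gamma$.

For a given $\gamma$, suppose that the nondecreasing sequence $t_{j}$ had a finite limit $t_{*}$.  Pick a set $\W$ of the cover that contains $\gamma(t_{*})$.  Along the infinitely many $j$ at which its pair occurs, $t_{j}-t_{j-1}=\delta(\gamma,t_{j-1})\to\delta(\gamma,t_{*})>0$, which contradicts convergence.  So $t_{J}>1$ for some $J$, and this inequality persists on a neighborhood of $\gamma$.  On that neighborhood all factors after the $J$th are $0$.  Thus $\Lambda$ is locally a finite concatenation of continuous maps into $\K$, and is continuous.  By construction $\Lambda(\gamma)$ steers $\gamma(0)$ to $\gamma(t_{J})=\gamma(1)$, and every factor is $0$ if $\gamma$ is constant.
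\end{proof}

\subsection{The Steering Map is a Homotopy Inverse}
For $0\leq a\leq b\leq 1$, let $\gamma_{[a,b]}\in P\M$ be the subpath $t\mapsto\gamma(a+t(b-a))$.  It depends continuously on $(\gamma,a,b)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $C\in\K$ and $s\in[0,1]$, run a fraction $s$ of the control and let $\Lambda$ complete the trip:
\begin{equation}
G_{s}(C) = C_{s}\star\Lambda\big(\tau(C)_{[s,1]}\big).
\label{eqn:G}
\end{equation}
This is continuous in $(C,s)$, with $G_{0}=\Lambda\circ\tau$ and $G_{1}=\mathrm{id}$.  The first factor steers $x$ to $\tau(C)(s)$, and the second steers that point to $\tau(C)(1)$.  Hence $\EP_{x}(G_{s}(C))=\EP_{x}(C)$.

For $\gamma\in P_{x}\M$, let $\Lambda$ steer as far as $\gamma(s)$, and then follow $\gamma$:
\begin{equation}
H_{s}(\gamma)(t) =
\begin{cases}
\tau\big(\Lambda(\gamma_{[0,s]})\big)(t/s) & 0\leq t<s\\
\gamma(t) & s\leq t\leq 1.
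\end{cases}
\label{eqn:H}
\end{equation}
The two expressions agree when $t=s>0$, so joint continuity in $(\gamma,s,t)$ is in question only where $s=t=0$.  It holds there too: as $(\gamma',s)\to(\gamma,0)$, the path $\tau(\Lambda(\gamma'_{[0,s]}))$ converges uniformly to $\tau(0)$, the constant path at $x=\gamma(0)$.  Thus $H$ is a homotopy from $H_{0}=\mathrm{id}$ to $H_{1}=\tau\circ\Lambda$, and it keeps both ends of $\gamma$ fixed.

Since $G$ and $H$ preserve endpoints, $\tau$ and $\Lambda$ restrict to mutually inverse homotopy equivalences between $\EP_{x}^{-1}(y)$ and $P_{x,y}\M$.  Finally, $\M$ is connected, so there is a path from $y$ to $x$.  Appending it is a homotopy equivalence $P_{x,y}\M\to\Omega\M$, with homotopy inverse given by appending the reversed path.
\end{proof}

\section{Topology of Dynamical Sets}
\label{sec:sets}
The applications to control landscapes in \cite{Dominy2012} concern the ``dynamical sets'' $\EP_{x}^{-1}(\mathcal{A})$ for subsets $\mathcal{A}\subset\M$, and they use the fibration property of $\EP_{x}$.  The steering map gives direct access to both.

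\begin{corollary}
\label{cor:sets}
Under the assumptions of Section \ref{sec:homotopy}, $\EP_{x}:\K\to\M$ is a Hurewicz fibration.  For every $\mathcal{A}\subset\M$, the map $\tau$ is a homotopy equivalence from $\EP_{x}^{-1}(\mathcal{A})$ to the space of paths that start at $x$ and end in $\mathcal{A}$.
\end{corollary}

\begin{proof}
Let $Z$ be any space, $g:Z\times[0,1]\to\M$ a homotopy, and $C:Z\to\K$ a continuous lift of $g(\cdot,0)$.  Then $(\zeta,s)\mapsto C(\zeta)\star\Lambda\big(g(\zeta,\cdot)_{[0,s]}\big)$ is a continuous lift of $g$ that begins at $C$.  The second statement holds because \eqref{eqn:G} and \eqref{eqn:H} preserve endpoints.
\end{proof}

For example, let $\M$ be simply connected and $\mathcal{A}$ path connected.  Given two paths from $x$ to $\mathcal{A}$, prolong the first within $\mathcal{A}$ until it ends where the second does.  The two are then homotopic with fixed ends.  So $\EP_{x}^{-1}(\mathcal{A})$ is path connected.  This applies to the Schr\"odinger equation on $\mathrm{SU}(N)$ whenever the control Hamiltonians, multiplied by $i$, generate $\mathrm{su}(N)$.

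\section{Conclusions}
\label{sec:conclusions}
The theorem of Dominy and Rabitz follows from a single fact: a control joining the ends of a path can be chosen continuously in the path, with constant paths receiving the control $0$.  The bracket condition enters only through the linear identity \eqref{eqn:linear}, and the homotopy theory reduces to the formulas \eqref{eqn:G} and \eqref{eqn:H}.  The map $\Lambda$ takes only piecewise constant values, so the same homotopy inverse serves for every allowed choice of $\K$.  Like the original proof, this one uses a free final time and pulses of unbounded amplitude.  It makes no claim about systems that need the drift in order to satisfy the bracket condition.

\appendix
\section{Continuity of Concatenation, Truncation, and the Trajectory Map}
\label{app:continuity}
These facts are standard; compare \cite[Apps.~A and B]{Dominy2012} and \cite[Lemma~2.6]{Caponio2024}.  Represent a control $C$ by $u=(1_{[0,T]},\CTL_{1},\dots,\CTL_{m})\in L^{1}(\R;\R^{m+1})$, extended by zero to negative times.  With $|u|=\sum_{i=0}^{m}|u_{i}|$ and $\|u\|=\int|u|$, we have $d(C,C')=\|u-u'\|$.

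The concatenation $C\star C'$ is represented by $u+u'(\,\cdot-T)$.  It is continuous because translations act on $L^{1}$ isometrically and strongly continuously.  Truncation is continuous because
\begin{equation}
d(C'_{s'},C_{s})\leq\|u'-u\|+\bigg|\int_{sT}^{s'T'}|u|\,\rmd t\bigg|.
\end{equation}

For the trajectory map, realize $\M$ as a closed submanifold of a Euclidean space, by Whitney's embedding theorem.  Fix $C$, and let $z$ be its trajectory from $x$, held constant after time $T$.  Then $\dot z=\sum_{i=0}^{m}u_{i}f_{i}(z)$ on $[0,\infty)$.  Define $z'$ from $C'$ in the same way.  The points of $\M$ within distance $1$ of the image of $z$ form a compact set, on which the $f_{i}$ have a common bound and Lipschitz constant $B$.  As long as $|z'-z|\leq 1$ on $[0,t]$,
\begin{equation}
|z'(t)-z(t)|\leq B\|u'-u\|+B\int_{0}^{t}|u|\,|z'-z|,
\end{equation}
and Gronwall's inequality gives $|z'(t)-z(t)|\leq Be^{B\|u\|}\|u'-u\|$.  For $C'$ near $C$ this bound is less than $1$, so by continuity it holds for all $t$.  Therefore, for $t\in[0,1]$,
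\begin{equation}
|\tau(C')(t)-\tau(C)(t)|\leq Be^{B\|u\|}\|u'-u\|+|z(tT')-z(tT)|.
\end{equation}
Since $z$ is uniformly continuous, the right side tends to zero uniformly in $t$ as $C'\to C$.  Hence $\tau$ is continuous, and so is $\EP_{x}$.

\end{document}
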